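\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Et}{E_{\mathrm{tot}}}
\newcommand{\BLP}{\mathrm{BLP}}
\newcommand{\CVX}{\mathrm{CVX}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\im}{im}

\title{Regulated Bilevel Pricing of Prosumers with Separable Quadratic Dissatisfaction:\\ A Convex Program Attains the Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An aggregator sets regulated prices for prosumers who own several flexible devices. Their dissatisfaction is a separable quadratic function of the deviation from a feasible baseline, and the aggregator maximizes its gain over a reference tariff. For every compact convex price set containing this tariff, we show that the convex program of Shomalzadeh, Scherpen and Camlibel secures the fraction $s/(s+(\kappa-1)w)$ of the optimal gain. Here $w$ and $s$ are an outer and an inner radius of the price set, and $\kappa\ge2$ bounds an exchange parameter of the flexibility polytopes. One can take $\kappa=2$ for any portfolio of lossless batteries, electric vehicles and elastic loads. The fraction is optimal: for every fixed regulation, on horizons padded with time-steps that are subject only to the price bound, guaranteeing a larger fraction is NP-hard. For lossless portfolios the threshold is exactly $1/2$ when only deviations are priced, within a symmetric band. It is exactly $1/3$ when the whole trade is priced within the band, totals are fixed and each baseline has one sign. If two prosumers must receive the same prices over $K$ time-steps, even the fraction $K^{\varepsilon-1}$ is NP-hard to guarantee.
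\end{abstract}

\section{Introduction}

Households now own generators, batteries, electric vehicles and loads that can be moved in time. An aggregator brings this flexibility to a Real-Time Market (RTM) by announcing prices and anticipating how its prosumers respond. The resulting bilevel problem has to be solved within minutes. The prices are also regulated: they must stay in a band, they may not raise the bill of a passive customer, or they may differ only slightly between customers.

Such problems are usually rewritten as nonconvex or mixed-integer single-level programs \citep{zugno,grimm}. Recent work also uses gradient methods whose accumulation points are critical \citep{mehamdi}. Tariff optimization with linear consumers is NP-hard \citep{kovacs}. For combinatorial Stackelberg pricing, the classical algorithms lose a logarithmic factor with one follower \citep{roch,briest}, and polynomial lower bounds are known with many weighted followers \citep{briest}.

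Shomalzadeh, Scherpen and Camlibel \citep{ssc20,ssc21} took another route. They set the multipliers of the prosumers' inequality constraints to zero, which leaves a convex program. In \citep{ssc21} they proved that this program is exact if each prosumer has one elastic load, the prices are personalized and only required to be nonnegative, and certain sign conditions hold. This leaves two questions. What is the convex program worth when prosumers have several devices and prices are regulated? Can another efficient method do better?

In this paper we answer both questions for separable quadratic dissatisfaction around a feasible baseline, with performance measured by the gain over a reference tariff. Theorem~\ref{thm:cvx} gives an explicit guarantee for the convex program. It allows polytopal flexibility sets, any compact convex price set containing the reference tariff, concave market revenue, and convex network constraints that the baseline satisfies. Theorem~\ref{thm:hard} shows that no polynomial-time algorithm has a better guarantee unless $\mathrm P=\mathrm{NP}$. This holds for each regulation separately, provided that the horizon may be padded with time-steps subject only to the price band. For lossless devices, hardness already occurs with two elastic loads per prosumer. Theorem~\ref{thm:common} shows that no constant guarantee survives when two prosumers share one price. We are not aware of an earlier approximation threshold for this model.

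The idea of replacing a price by a multiplier-free price with the same response comes from \citep{ssc20,ssc21}. Our bound on the multipliers is an exchange argument of a kind familiar from network flows \citep{granot} and discrete convex analysis \citep{murota}. Our exchange number is related to circuit imbalance measures \citep{ekbatani}. The device model is that of \citep{mukhi}, where portfolios are shown to be generalized polymatroids.

Section~\ref{sec:ps} sets up the market model. Section~\ref{sec:mr} proves the three theorems and evaluates the threshold for common regulations. Section~\ref{sec:con} concludes.

\subsection*{Notation}
We write $e_k$ for the $k$th unit vector, $\one$ for the vector of ones, and $a^+=\max(a,0)$ for a real number $a$. Vector inequalities hold entrywise, and sums of sets are Minkowski sums. The segment $\{\tau g\mid\alpha\le\tau\le\beta\}$ is written $[\alpha,\beta]g$, and $\tau$ is called the coefficient of $g$. A vector $g$ \emph{conforms} to $v$ if $g_kv_k>0$ whenever $g_k\ne0$. The optimal value of a problem OP is $\val(\mathrm{OP})$.

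\section{Problem Statement}\label{sec:ps}

There are $n$ prosumers and $K$ time-steps, and $m=nK$. Prosumer $i$ receives prices $x_i\in\R^K$ and sells the energy $y_i\in\R^K$, where negative entries are purchases. We stack these vectors into $x,y\in\R^m$. Prices are measured from a reference tariff, which thus corresponds to $x=0$.

\subsection{Prosumer's Problem}

Prosumer $i$ chooses $y_i$ in a polytope $P_i$ and has a preferred trade $r_i$, its \emph{baseline}. With $P=P_1\times\dots\times P_n$, the prosumers solve
\begin{equation*}
\mathrm{LLP}:\qquad \min_y\ \tfrac12(y-r)^TQ(y-r)-x^Ty\quad\text{subject to}\quad y\in P .
\end{equation*}

\begin{assumption}\label{as:1}
The matrix $Q$ is diagonal and positive definite, and $r\in P$.
\end{assumption}

The unique solution of LLP is the \emph{response} to $x$. The response to the reference tariff is $r$. The case $r=0$ describes a market in which only deviations from a contracted profile are priced dynamically.

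A \emph{device} is a nonempty set of the form
\[
\{v\in\R^K\mid \ell\le v\le u,\ \ \underline b_k\le v_1+\dots+v_k\le\overline b_k\ \text{ for all }k\},
\]
and a \emph{portfolio} is a finite sum of devices. Lossless batteries and electric vehicles are devices \citep{mukhi}. So is an \emph{elastic load} $\{v\mid\ell\le v\le u,\ \one^Tv=d\}$, and in particular a \emph{transfer} $[\alpha,\beta](e_k-e_l)$. The lower level in \citep{ssc21} has one elastic load per prosumer. For general polytopes we use the following parameter.

\begin{definition}\label{def:ex}
A polytope $P$ has \emph{exchange number at most} $\kappa$ if the following holds. For all $y,y'\in P$ and every coordinate $k$ with $y'_k\ne y_k$, there is a vector $g$ conforming to $y'-y$ such that $|g_k|=1$, $\|g\|_1\le\kappa$, and $y+\tau g\in P$ for some $\tau>0$.
\end{definition}

The data also include a matrix $E$, possibly zero, with $Ey=Er$ for all $y\in P$. Adding a vector of $\im E^T$ to the prices does not change the response. We say that \emph{totals are fixed} if each $\one^Ty_i$ is constant on $P_i$. In that case one can take $E=\Et:=I_n\otimes\one^T$.

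\subsection{Aggregator's Problem}

Let $V(y)$ be the aggregator's profit if the trade $y$ is settled at the reference tariff. The set $Y$ describes network constraints, and the set $X$ describes the price regulation.

\begin{assumption}\label{as:2}
The function $V:\R^m\to\R$ is concave. The set $Y$ is closed and convex, and $r\in Y$. The set $X$ is compact and convex, and $0\in X\subseteq[-w,w]^m$ for a given $w>0$.
\end{assumption}

Both assumptions are in force throughout. Some upper bound on prices is natural, since a net buyer with a fixed total could otherwise be charged an unlimited amount. The \emph{gain} over the reference tariff is
\[
G(x,y)=V(y)-V(r)-x^Ty,
\]
and the aggregator solves
\begin{equation*}
\BLP:\qquad\max_{x,y}\ G(x,y)\quad\text{subject to}\quad x\in X,\quad y\in Y,\quad y\text{ is the response to }x .
\end{equation*}
The point $(0,r)$ is feasible, so $\val(\BLP)\ge0$. An algorithm \emph{guarantees the fraction} $\theta$ if it always returns a feasible point with gain at least $\theta\val(\BLP)$. If $V(r)\ge0$, it then also obtains this fraction of the optimal total profit.

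The regulation enters our results through $w$ and one more number.

\begin{definition}\label{def:margin}
Let $X^-=\{x\in X\mid r^Tx\le0\}$. The \emph{margin} is the largest $s\in[0,w]$ such that
\[
[-s,s]^m\subseteq X^-+\im E^T .
\]
\end{definition}

The right-hand side is closed and contains $0$, so the margin exists. In words, every price pattern of amplitude at most $s$ can be shifted, without affecting the response, to an admissible price that costs the aggregator nothing extra at the baseline.

\section{Main Results}\label{sec:mr}

We first bound the loss of the convex program and then show that this loss cannot be avoided. After that we treat a common price, and finally we specialize the results to the RTM.

\subsection{Guarantee of the Convex Problem}

As in \citep{ssc21}, we keep only the multipliers of the equality constraints:
\begin{equation*}
\CVX(X):\qquad\max_{x,y,\lambda}\ G(x,y)\quad\text{subject to}\quad x\in X,\quad y\in P\cap Y,\quad x=Q(y-r)+E^T\lambda .
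\end{equation*}

\begin{theorem}\label{thm:cvx}
The problem $\CVX(X)$ is convex, and its feasible pairs $(x,y)$ are feasible for $\BLP$. Suppose that each $P_i$ has exchange number at most $\kappa$, where $\kappa\ge2$, and that the margin is at least $s>0$. Put $\rho=1+(\kappa-1)w/s$. Then
\begin{equation}\label{eq:chain}
\val(\CVX(X))\le\val(\BLP)\le\val(\CVX(\rho X))\le\rho\,\val(\CVX(X)).
\end{equation}
In particular, $\CVX(X)$ guarantees the fraction $s/(s+(\kappa-1)w)$. If all $P_i$ are portfolios, one can take $\kappa=2$.
\end{theorem}

Suppose that $X$, $Y$ and $P$ are given by rational linear inequalities, possibly with auxiliary variables, and that $V$ is linear or concave quadratic. With rational data, $\CVX(X)$ is then a convex quadratic program and is solvable in polynomial time \citep{kozlov}. Solving it does not require knowledge of $s$ or $\kappa$.

The proof rests on three lemmas. The first part of the next one is a special case of the exchange property of generalized polymatroids \citep{murota,mukhi}. We include a direct proof.

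\begin{lemma}\label{lem:ex}
A portfolio has exchange number at most $2$. Its image under a diagonal matrix with diagonal entries in $[1/t,1]$ has exchange number at most $1+t$. A product of polytopes with exchange number at most $\kappa$ has exchange number at most $\kappa$.
\end{lemma}

\begin{proof}
Write a point of the portfolio as $v=\sum_jv^j$, with $v^j$ in the $j$th device. Form a network with nodes $0$, $k$ and $(j,k)$ for $1\le k\le K$, and identify $(j,K+1)$ with $0$. Put the flow $v_k$ on the arc $0\to k$, the flow $v^j_k$ on $k\to(j,k)$, and the flow $v^j_1+\dots+v^j_k$ on $(j,k)\to(j,k+1)$. The portfolio is then the projection, onto the arcs $0\to k$, of the set of circulations that obey given arc bounds.

Take circulations for two points $v,v'$ with $v_k\ne v_k'$. Their difference is a positive combination of signed simple cycles that conform to it. One of these cycles uses the arc $0\to k$. It visits the node $0$ once, so it uses at most one other arc $0\to l$. Adding a small multiple of it to the first circulation respects all bounds. Its projection is the required vector $g$.

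A diagonal scaling as in the statement preserves conformity and multiplies $\sum_{l\ne k}|g_l|/|g_k|$ by at most $t$. For a product, apply Definition~\ref{def:ex} in the factor that contains the coordinate $k$.
\end{proof}

For $x\in\R^m$ and $y\in P$, define the \emph{shadow price}
\[
z=x-Q(y-r).
\]
The first-order optimality condition of LLP reads
\begin{equation}\label{eq:opt}
y\text{ is the response to }x\iff z^Ty\ge z^Ty'\ \text{ for all }y'\in P .
\end{equation}
The next lemma bounds $z$ independently of $Q$ and of the dimension.

\begin{lemma}\label{lem:z}
Let $P$ have exchange number at most $\kappa$, where $\kappa\ge2$. If $\|x\|_\infty\le w$ and $y$ is the response to $x$, then
\[
\|z\|_\infty\le(\kappa-1)w\qquad\text{and}\qquad\|Q(y-r)\|_\infty\le\kappa w .
\]
\end{lemma}

\begin{proof}
Let $\xi=Q(y-r)$, which has the same signs as $y-r$. If $\xi_k=0$, then $|z_k|=|x_k|\le w$. Suppose that $\xi_k>0$. Then $z_k<x_k\le w$. Definition~\ref{def:ex} with $y'=r$ gives a vector $g$ with $g_k=-1$, $\sum_{l\ne k}|g_l|\le\kappa-1$, and $g_l\xi_l\le0$ for all $l$. By \eqref{eq:opt} we have $z^Tg\le0$, and hence
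\[
z_k\ge\sum_{l\ne k}g_l(x_l-\xi_l)\ge\sum_{l\ne k}g_lx_l\ge-(\kappa-1)w .
\]
The case $\xi_k<0$ is symmetric. The second bound follows from $\xi=x-z$.
\end{proof}

\begin{lemma}\label{lem:rep}
Under the hypotheses of Theorem~\ref{thm:cvx}, let $(x,y)$ be feasible for $\BLP$. Then there is an $\hat x$ such that $(\hat x,y)$ is feasible for $\CVX(\rho X)$ and $G(\hat x,y)\ge G(x,y)$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:ex} and~\ref{lem:z} give $\|z\|_\infty\le(\rho-1)s$. By Definition~\ref{def:margin}, there are $v\in X^-$ and $\lambda$ with $(\rho-1)v=E^T\lambda-z$. Put
\[
\hat x=x+(\rho-1)v=Q(y-r)+E^T\lambda .
\]
Since $X$ is convex, $\hat x\in X+(\rho-1)X=\rho X$. Since $E(y-r)=0$, we have
\begin{equation}\label{eq:pay}
(\hat x-x)^Ty=(\rho-1)v^Tr-z^T(y-r).
\end{equation}
Here $v^Tr\le0$ because $v\in X^-$, and $z^T(y-r)\ge0$ by \eqref{eq:opt}. Thus $\hat x^Ty\le x^Ty$.
\end{proof}

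\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
The feasible set of $\CVX(X)$ is convex. On this set $x^T(y-r)=(y-r)^TQ(y-r)$, so $G$ agrees with the concave function
\begin{equation}\label{eq:conc}
V(y)-V(r)-(y-r)^TQ(y-r)-r^Tx .
\end{equation}
The same is true for $\CVX(\rho X)$. A feasible point has $z=E^T\lambda$, so $z^Ty'$ is constant on $P$ and \eqref{eq:opt} holds. This proves the first two claims and the first inequality in \eqref{eq:chain}. Lemma~\ref{lem:rep} gives the second inequality.

Let $(x,y,\lambda)$ be feasible for $\CVX(\rho X)$. Then $(x/\rho,\ r+(y-r)/\rho,\ \lambda/\rho)$ is feasible for $\CVX(X)$, because $P\cap Y$ is convex and contains $r$. The function \eqref{eq:conc} is concave and vanishes at $(0,r)$, so the new point has gain at least $G(x,y)/\rho$. This gives the third inequality. The statement on portfolios follows from Lemma~\ref{lem:ex}.
\end{proof}

\begin{remark}
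Identity \eqref{eq:pay} remains valid with any point of $P$ in place of $r$. Hence Theorem~\ref{thm:cvx} also holds when $X^-$ is defined through any fixed point of $P$. If $0\in P$, so that the prosumers are able to abstain from trading, one may take $X^-=X$.
\end{remark}

\subsection{Optimality of the Guarantee}

Call a time-step \emph{free} if all baselines vanish at that step and its prices are restricted only by the band. The latter means that the price set has a factor $[-w,w]$ for each of these $n$ coordinates.

Fix $n$, a horizon $K_0$, a rational $w>0$, a rational baseline $r_0\in\R^{nK_0}$, and any compact convex set $X_0$ with $0\in X_0\subseteq[-w,w]^{nK_0}$. We require that two of the $K_0$ time-steps are free, which can be arranged by appending them. An \emph{extension} of $(X_0,r_0)$ is an instance of BLP whose price set and baseline arise by appending further free time-steps.

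\begin{theorem}\label{thm:hard}
Let $s\ge0$ be the margin of $(X_0,r_0)$ with respect to $\Et$, let $\kappa\ge2$ be rational, and let
\[
\theta>\frac{s}{s+(\kappa-1)w}.
\]
There is a constant $A>0$ such that it is NP-hard to distinguish $\val(\BLP)\ge A$ from $\val(\BLP)<\theta A$ on extensions of $(X_0,r_0)$ with exchange number at most $\kappa$, margin at least $s$, linear $V$, and $Y=\R^m$. The problem is NP-hard in the strong sense.

For $\kappa=2$, all this holds for portfolios with fixed totals. Moreover, the problem then remains NP-hard, in the ordinary sense, when every $P_i$ is a sum of two elastic loads.
\end{theorem}

The gain of a rational price vector can be computed by solving LLP. So unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees a larger fraction on these instances than $\CVX(X)$ does.

The proof has two ingredients. The first is a portfolio in which one shadow price can exceed another only if a given combinatorial problem has a solution. The second is a revenue vector that rewards such a difference as much as the regulation permits. We repeatedly use an elementary fact: a point of a sum of sets maximizes $z^Tf$ if and only if, in any representation of it, every summand does. On a segment $[\alpha,\beta]g$, this means that the coefficient is $\beta$ if $z^Tg>0$ and $\alpha$ if $z^Tg<0$.

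We reduce from two NP-complete problems on a ground set $H$ of size $\nu$ \citep{garey}. In \textsc{Partition}, positive integers $a_l$, $l\in H$, are given, and one asks for $U\subseteq H$ with $a(U)=a(H\setminus U)$, where $a(U)=\sum_{l\in U}a_l$. In \textsc{Set Splitting}, nonempty sets $C_1,\dots,C_M\subseteq H$ are given, and one asks for $U\subseteq H$ such that both $U$ and $H\setminus U$ meet every $C_j$.

\begin{lemma}\label{lem:switch}
From an instance of either problem, one can construct in polynomial time an index set $J\supset H$, two indices $+,-\in J\setminus H$, and a sum of transfers $T\subset\R^J$ with $0\in T$, such that the following hold.
\begin{enumerate}[label=\roman*)]
\item For a no-instance: if $f$ maximizes $z^Tf$ over $T$ and $|f_j|\le1$ for all $j\notin H$, then $z_+\le z_-$.
\item For a yes-instance: there is $\zeta\in\{-1,1\}^J$ with $\zeta_+=1$ and $\zeta_-=-1$ such that, for all $\alpha_+,\alpha_-\in[-1,1]$, some maximizer $f$ of $\zeta^Tf$ over $T$ has $f_+=\alpha_+$, $f_-=\alpha_-$, and $f_j=0$ for all other $j\notin H$.
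\end{enumerate}
\end{lemma}

\begin{proof}
Call $U\subseteq H$ \emph{large} if $a(U)\ge a(H\setminus U)$ in the case of \textsc{Partition}, and if $U$ meets every $C_j$ in the case of \textsc{Set Splitting}. Supersets of large sets are large. The answer is yes exactly when there are two disjoint large sets. We first construct a sum of transfers $T^+$ with two properties.
\begin{enumerate}[label=(\alph*)]
\item If $f$ maximizes $z^Tf$ over $T^+$ and $|f_j|\le1$ outside $H$, then $\{l\in H\mid z_l\ge z_+\}$ is large.
\item Let $U$ be large, and let $\zeta$ equal $-1$ on $H\setminus U$ and $1$ elsewhere. For every $\alpha\in[-1,1]$, some maximizer of $\zeta^Tf$ over $T^+$ has $f_+=\alpha$ and vanishes at the other indices outside $H$.
\end{enumerate}

For \textsc{Partition}, put $c=\nu+2$ and
\[
T^+=\sum_{l\in H}[-ca_l-1,\ ca_l]\,(e_+-e_l).
\]
For (a), let $U=\{l\in H\mid z_l\ge z_+\}$. For $l\notin U$ the coefficient is $ca_l$. Hence
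\[
1\ge f_+\ge c\,\big(a(H\setminus U)-a(U)\big)-\nu .
\]
The integer $a(H\setminus U)-a(U)$ is therefore less than $1$, so $U$ is large. For (b), the coefficients with $l\notin U$ equal $ca_l$, and the others may be chosen freely. So $f_+$ can take any value between $c\,(a(H\setminus U)-a(U))-|U|\le-1$ and $c\,a(H)\ge1$.

For \textsc{Set Splitting}, introduce an index $c_j$ for each set $C_j$. Put $L=M+3$ and
\[
T^+=\sum_{j=1}^M[-1,\ M+1]\,(e_+-e_{c_j})+\sum_{j=1}^M\sum_{l\in C_j}[-\nu L,\ L]\,(e_{c_j}-e_l).
\]
For (a), note that $z_+>z_{c_j}$ would give $f_+\ge(M+1)-(M-1)=2$. Likewise, $z_{c_j}>z_l$ for all $l\in C_j$ would give $f_{c_j}\ge L-(M+1)=2$. Thus every $C_j$ contains an $l$ with $z_l\ge z_{c_j}\ge z_+$.

For (b), give $e_+-e_{c_j}$ the coefficient $\tau_j$, where $\tau_1=\alpha$ and $\tau_j=0$ for $j>1$. Give $e_{c_j}-e_l$ the coefficient $L$ if $l\notin U$. For one $l\in C_j\cap U$, use the coefficient $\tau_j-L|C_j\setminus U|$, which lies in $[-\nu L,L]$. For the remaining $l\in C_j\cap U$, use $0$. The result is a maximizer with $f_+=\alpha$ and $f_{c_j}=0$ for all $j$.

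In both cases, take a copy of $T^+$ in which the indices outside $H$ are replaced by new ones, and call the copy of the index $+$ by the name $-$. Let $T^-$ be the negative of this copy, and put $T=T^++T^-$. The two summands share only the coordinates in $H$.

In the situation of i), apply (a) to $T^+$ with $z$ and to the copy with $-z$. Both $\{l\in H\mid z_l\ge z_+\}$ and $\{l\in H\mid z_l\le z_-\}$ are large. If $z_+>z_-$, they are disjoint, which is impossible for a no-instance.

For ii), choose $U$ such that $U$ and $H\setminus U$ are large. Let $\zeta$ equal $1$ on $U$ and on the indices of $T^+$ outside $H$, and $-1$ elsewhere. Apply (b) to $T^+$ with $(U,\zeta,\alpha_+)$ and to the copy with $(H\setminus U,-\zeta,-\alpha_-)$.
\end{proof}

The second ingredient is a dual description of the margin.

\begin{lemma}\label{lem:dual}
Let $s$ be as in Theorem~\ref{thm:hard}. For every $\varepsilon>0$, there are a rational vector $\pi$ and a rational number $\mu>0$ such that $\Et\pi=0$, $\|\pi\|_1=1$, and
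\[
h:=\max_{x\in X_0}(\pi-\mu r_0)^Tx\quad\text{satisfies}\quad0\le h<s+\varepsilon .
\]
\end{lemma}

\begin{proof}
We first find a real $\pi$ with $\Et\pi=0$, $\|\pi\|_1=1$, and $\max_{x\in X_0^-}\pi^Tx<s+\varepsilon$. If $s=w$, any normalized vector in the kernel of $\Et$ will do, and one exists because $K_0\ge2$. If $s<w$, some $v$ with $\|v\|_\infty<s+\varepsilon$ lies outside the closed convex set $X_0^-+\im\Et^T$. Choose a separating vector $\pi$ with $\|\pi\|_1=1$. On that set, $\pi^Tx$ is bounded above by $\pi^Tv<s+\varepsilon$, and boundedness forces $\Et\pi=0$.

Since $X_0$ is compact and convex, the minimax theorem gives
\[
\max_{x\in X_0^-}\pi^Tx=\inf_{\mu\ge0}\ \max_{x\in X_0}(\pi-\mu r_0)^Tx .
\]
So $h<s+\varepsilon$ for some $\mu\ge0$. The value $h$ is continuous in $(\pi,\mu)$, and rational points are dense in $\{\pi\mid\Et\pi=0,\ \|\pi\|_1=1\}$. We may therefore take $\pi$ and $\mu$ rational with $\mu>0$. Finally, $h\ge0$ because $0\in X_0$.
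\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose the monetary unit so that $w=1$, and put $t=\kappa-1\ge1$. Fix a small rational $\varepsilon\in(0,1)$, and take $\pi,\mu,h$ from Lemma~\ref{lem:dual}. These constants do not depend on the combinatorial instance.

\emph{Construction.} Take $J$ and $T$ from Lemma~\ref{lem:switch}, and append one free time-step for each element of $J$. This defines $X$ and $r$. We denote the new coordinates by $(i,j)$, with $1\le i\le n$ and $j\in J$, and we pad $\pi$ with zeros. For an original coordinate $k$ of prosumer $i$, let
\[
o(k)=\begin{cases}(i,+)&\text{if }\pi_k<0,\\(i,-)&\text{otherwise,}\end{cases}
\qquad\qquad g_k=e_k-t\,e_{o(k)} .
\]
Let $T^n$ be the product of $n$ copies of $T$, placed on the new coordinates. Put
\[
B=\kappa(1+tK_0),\qquad D=B\,T^n+\sum_k[-\kappa-1,\ \kappa+1]\,g_k ,
\]
where $k$ runs over the original coordinates. By summing over the segments, compute a rational $\Gamma>0$ with $\|f\|_1\le\Gamma$ on $D$. Let $W$ be diagonal, with entry $\varepsilon/\Gamma$ at the coordinates $(i,l)$ with $l\in H$, and entry $1$ elsewhere. The instance is
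\[
\delta=\frac{\varepsilon}{\mu\Gamma},\qquad P=r+\delta D,\qquad Q=\delta^{-1}W,\qquad V(y)=\frac{\pi^Ty}{\mu\delta}.
\]
Row $i$ of $E$ equals $1$ on the original coordinates of prosumer $i$, equals $1/t$ on its new coordinates, and vanishes elsewhere. Then $Ef=0$ on $D$.

\emph{The instance is of the stated type.} The set $P$ is a product over the prosumers and contains $r$. Multiplying the original coordinates by $t$ turns every segment into a transfer. By Lemma~\ref{lem:ex}, the exchange number is at most $1+t=\kappa$. For $\kappa=2$, each $P_i$ is itself a portfolio and $E=\Et$.

For \textsc{Partition}, the segments of each prosumer form two stars, centered at $(i,+)$ and $(i,-)$. If $\kappa=2$, each star is an elastic load: its leaves range over a box, and its center makes the total zero. The translation by $r_i$ can be absorbed into one of the two loads. For \textsc{Set Splitting}, all numerators and denominators in the instance are polynomially bounded.

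To check the margin, let $\|v\|_\infty\le s$. Restrict $v$ to the original coordinates and, for every prosumer, replace the entries at the two free time-steps by $s$ and $-s$. Call the result $v'$. There is a $\lambda$ with $v'+\Et^T\lambda\in X_0^-$, and the replaced entries force $|\lambda_i|\le1-s$. Hence $v+E^T\lambda$ lies in $[-1,1]$ at these two time-steps and at all appended ones. Elsewhere it agrees with $v'+\Et^T\lambda$. Thus $v+E^T\lambda\in X^-$, and the margin is at least $s$.

\emph{The gain.} Let $x\in X$ and $y=r+\delta f$ with $f\in D$. Then $z=x-Wf$, and by \eqref{eq:opt}, $y$ is the response to $x$ exactly when $f$ maximizes $z^Tf$ over $D$. We have
\[
\mu G(x,y)=\pi^Tf-\mu r^Tx-\mu\delta\,x^Tf .
\]
The last term is at most $\mu\delta\Gamma=\varepsilon$ in absolute value, and $f=x-z$ on the original coordinates. Therefore
\begin{equation}\label{eq:gain}
\big|\,\mu G(x,y)-(\pi-\mu r)^Tx+\pi^Tz\,\big|\le\varepsilon .
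\end{equation}
The entries of each prosumer's block $\pi_i$ sum to zero. So if $z^Tg_k=0$ for all original $k$, then
\begin{equation}\label{eq:piz}
-\pi^Tz=\frac t2\sum_{i=1}^n\|\pi_i\|_1\big(z_{(i,+)}-z_{(i,-)}\big).
\end{equation}

\emph{No-instances.} Let $y$ be the response to some $x\in X$. Lemma~\ref{lem:z} gives $\|Wf\|_\infty\le\kappa$. For an original coordinate $k$, the coefficient of $g_k$ in $f$ equals $f_k$, and $|f_k|\le\kappa<\kappa+1$. Hence $z^Tg_k=0$.

The remaining summand $f'=f-\sum_kf_kg_k$ maximizes $z^Tf'$ over $B\,T^n$. For $j\notin H$ it satisfies $|f'_{(i,j)}|\le\kappa+tK_0\kappa=B$. Lemma~\ref{lem:switch}~i), applied to each block of $f'/B$, yields $z_{(i,+)}\le z_{(i,-)}$ for all $i$. By \eqref{eq:gain} and \eqref{eq:piz},
\begin{equation}\label{eq:no}
\mu\val(\BLP)\le h+\varepsilon .
\end{equation}

\emph{Yes-instances.} Let $x^*\in X_0$ attain $h$, and take $\zeta$ from Lemma~\ref{lem:switch}~ii). Define
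\[
z_{(i,j)}=(1-\varepsilon)\zeta_j,\qquad z_k=t\,z_{o(k)},\qquad f_k=x_k^*-z_k
\]
for all new coordinates $(i,j)$ and all original coordinates $k$. Then $z^Tg_k=0$ and $|f_k|\le1+t=\kappa$. By Lemma~\ref{lem:switch}~ii), there is a maximizer $f'$ of $z^Tf'$ over $B\,T^n$ with
\[
f'_{(i,\pm)}=t\sum_{k:\,o(k)=(i,\pm)}f_k\ \in[-B,B]
\]
and $f'_{(i,j)}=0$ for all other $j\notin H$.

The vector $f=f'+\sum_kf_kg_k$ maximizes $z^Tf$ over $D$, and it vanishes at every $(i,j)$ with $j\notin H$. Put $x=z+Wf$. On the original coordinates $x=x^*$. On the new ones $|x_{(i,j)}|\le1-\varepsilon+(\varepsilon/\Gamma)\Gamma=1$. So $x\in X$, and $r+\delta f$ is the response to $x$. By \eqref{eq:gain} and \eqref{eq:piz},
\begin{equation}\label{eq:yes}
\mu\val(\BLP)\ge h+t(1-\varepsilon)-\varepsilon=:\mu A .
\end{equation}

\emph{The gap.} Let $\varepsilon$ be so small that $t(1-\varepsilon)>2\varepsilon$. Then $A>0$, and the quotient of the bounds in \eqref{eq:no} and \eqref{eq:yes} increases with $h$. Since $h<s+\varepsilon$, this quotient is at most
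\[
\frac{s+2\varepsilon}{s+t(1-\varepsilon)} .
\]
This is less than $\theta$ for all sufficiently small $\varepsilon$.
\end{proof}

\begin{remark}
Every feasible point of $\CVX(X)$ in this construction has $\pi^Tz=\pi^TE^T\lambda=0$. By \eqref{eq:gain}, $\mu\val(\CVX(X))\le h+\varepsilon$ also for yes-instances. The factor in Theorem~\ref{thm:cvx} is therefore tight for $\CVX(X)$ without any complexity assumption.
\end{remark}

\subsection{A Common Price}

Requiring equal prices for different prosumers makes the margin zero. The coefficients of $V$ in Theorem~\ref{thm:hard} may differ between prosumers, so we treat this case separately with a single wholesale price. The loss then grows almost linearly with the horizon.

\begin{theorem}\label{thm:common}
Consider $\BLP$ with two prosumers whose flexibility sets are portfolios, with $r=0$, $Y=\R^m$, $V(y)=p^T(y_1+y_2)$, and $X=\{(v,v)\mid v\in[-1,1]^K\}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees the fraction $K^{\varepsilon-1}$, for any fixed $\varepsilon>0$.
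\end{theorem}

\begin{proof}
Take a graph on $\{1,\dots,\nu\}$ with independence number $\alpha$. Let $K=2\nu$, $p_k=3k$, and $q=1/(2\nu^2)$. The dissatisfaction matrices of the two prosumers are $I$ and $qI$, and
\[
P_1=\sum_{a=1}^\nu[0,1]\,(e_{2a}-e_{2a-1}),\qquad
P_2=\sum_{\text{edges }\{a,b\},\ a<b}[0,\nu+1]\,(e_{2a}-e_{2b-1}).
\]
At the common price $v$, the first prosumer uses the coefficients $\tau_a=\frac12(v_{2a}-v_{2a-1})^+$. We claim that $\alpha\le\val(\BLP)\le5\alpha$.

Given a maximum independent set, let $(v_{2a-1},v_{2a})$ equal $(-1,1)$ for its vertices $a$ and $(1,-1)$ for the others. Then $v_{2a}\le v_{2b-1}$ for every edge, so $y_2=0$. The gain is $(3-2)\alpha=\alpha$.

Conversely, consider a price $v$ with nonnegative gain. Let $\sigma$ be the sum of the coefficients in a representation of $y_2$. Comparing each response with $0$ in LLP shows that $v^Ty_i\ge0$. Also, $p^T(e_{2a}-e_{2b-1})\le-3$ for $a<b$. Hence
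\[
0\le G\le3\sum_a\tau_a-3\sigma ,
\]
and so $\sigma\le\nu$. No coefficient of the second prosumer is therefore at its upper bound. By \eqref{eq:opt}, every edge with $a<b$ satisfies
\[
v_{2a}-v_{2b-1}\le q\,y_2^T(e_{2a}-e_{2b-1})\le2q\sigma\le1/\nu .
\]
It follows that $\{a\mid v_{2a-1}+1/\nu<\eta<v_{2a}\}$ is an independent set for every $\eta$. Integrating its size over $\eta\in[-1,1]$ gives $\sum_a(v_{2a}-v_{2a-1}-1/\nu)^+\le2\alpha$. Thus $\sum_a\tau_a\le\alpha+\frac12$ and $G\le5\alpha$.

For every $\varepsilon'>0$, approximating $\alpha$ within the factor $\nu^{1-\varepsilon'}$ is NP-hard \citep{zuckerman}. Since $K=2\nu$, the theorem follows.
\end{proof}

\subsection{Interpretation of Theorems~\ref{thm:cvx} and~\ref{thm:hard} for the RTM}

We evaluate the threshold for three regulations. The \emph{bill guarantee} is the requirement $r_i^Tx_i\ge0$ for all $i$. It says that a prosumer who keeps its baseline is no worse off than under the reference tariff.

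\begin{corollary}\label{cor}
Let all $P_i$ be portfolios, and fix rational numbers $w>0$, $\gamma\ge1$ and $\Delta\in(0,2w]$. In each class below, $\CVX(X)$ guarantees the stated fraction. Guaranteeing any larger constant fraction is NP-hard, even for one prosumer with two elastic loads, linear $V$, and $Y=\R^m$.
\begin{enumerate}[label=\roman*)]
\item The baseline is $r=0$ and $X=[-w,w]^m$. The fraction is $1/2$.
\item Totals are fixed, $E=\Et$, $\|r_i\|_1\le\gamma|\one^Tr_i|$ for all $i$, and $X$ is the band, with or without the bill guarantee. The fraction is $1/(2+\gamma)$. In particular, it is $1/3$ when each baseline has one sign.
\item The baseline is $r=0$, and $X$ is the band together with $|x_k-x_l|\le\Delta$ for a given list of pairs of coordinates. The fraction is $\Delta/(\Delta+2w)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The margin is $w$ in i) and at least $\Delta/2$ in iii). In ii), let $\|v\|_\infty\le w/(1+\gamma)$. Put $\lambda_i=-r_i^Tv_i/\one^Tr_i$, or $\lambda_i=0$ if $r_i=0$. Then $|\lambda_i|\le\gamma w/(1+\gamma)$, so $x_i=v_i+\lambda_i\one$ lies in the band and satisfies $r_i^Tx_i=0$. The margin is thus at least $w/(1+\gamma)$. Theorem~\ref{thm:cvx} gives the three guarantees.

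For hardness, apply Theorem~\ref{thm:hard} with $\kappa=2$, $n=1$ and $K_0=4$, the last two time-steps being free. Case i) is immediate. For the other two, note that adding a constant to all prices does not change the difference $x_1-x_2$ of the first two coordinates. Hence $2s\le\max_{x\in X_0^-}(x_1-x_2)$. In iii), the single pair $(1,2)$ gives $s\le\Delta/2$. In ii), take $r_0=(\gamma+1,\,1-\gamma,\,0,\,0)$, for which $\|r_0\|_1=\gamma\,\one^Tr_0$. Every $x\in X_0^-$ satisfies $x_1-x_2\le-2x_2/(1+\gamma)\le2w/(1+\gamma)$, so $s\le w/(1+\gamma)$.
\end{proof}

Class iii) covers ramp limits on prices and limits on discrimination between prosumers. Any fixed allowance $\Delta>0$ gives a guarantee independent of $n$ and $K$, whereas $\Delta=0$ leads to Theorem~\ref{thm:common}. In every class, solving $\CVX(\rho X)$ also gives an upper bound on the optimal gain of the instance at hand.

\begin{remark}
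In class i), the second load is what destroys exactness. Suppose that each prosumer has one elastic load and $E=\Et$. Then the argument of \citep{ssc21} adapts to the band as follows. The $k$th entry of a prosumer's response is $(x_k-\lambda)/Q_{kk}$ clipped to $[\ell_k,u_k]\ni0$, where $\lambda$ makes the total zero. By the intermediate value theorem, we may take $\lambda\in[-w,w]$. The price $\hat x_k=\lambda+Q_{kk}y_k$ lies between $\lambda$ and $x_k$, and $\hat x^Ty=y^TQy\le x^Ty$ by \eqref{eq:opt}. So $\CVX(X)$ is exact. The threshold drops from $1$ to $1/2$ with a second load, and it stays at $1/2$ for any number of devices.
\end{remark}

\section{Conclusions}\label{sec:con}

We studied regulated bilevel pricing of prosumers with separable quadratic dissatisfaction around a feasible baseline. A single convex program secures the fraction $s/(s+(\kappa-1)w)$ of the optimal gain. For every regulation, on horizons padded with free time-steps, no polynomial-time method secures more unless $\mathrm P=\mathrm{NP}$. The convex approach thus remains worst-case optimal well beyond the setting in which it is exact.

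The model attaches dissatisfaction to a prosumer's net profile. If two groups of devices with separate dissatisfaction terms face one price, Theorem~\ref{thm:common} applies instead. Also, the hard instances of Theorem~\ref{thm:hard} have revenue coefficients that are large compared with the band. It remains open how the threshold improves when this ratio is bounded.

\end{document}
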